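# The Worst Case of Sparse Multivariate Regression under Misspecified Compound Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy sparse multivariate regression can lose by wrongly assuming compound symmetry of the errors. We study the adaptively weighted estimator of Ham, Price and Rothman, with Gaussian errors of equal variance, as the sample size grows and the dimensions stay fixed. We divide its limiting model error by that of the adaptive lasso, which ignores the correlation. Let $\theta\in(0,1)$ be the average correlation of the $q$ errors, and let $\mu\in[1,q-1]$ be a spectral measure of misspecification. The ratio is at most 4 for orthogonal designs. Its supremum over all designs is $\theta\mu/4$, up to an additive constant. For fixed $\theta$ and $K>1$, and large $\mu$, its supremum over designs with condition number at most $K$ is

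$$\mu\exp\{-\sqrt{8\ell\log\mu}\},\qquad \ell=\log\frac{\sqrt K+1}{\sqrt K-1},$$

up to powers of $\log\mu$. In particular, the ratio can be $q^{1-o(1)}$ even when the design is arbitrarily close to orthogonal and every error correlation is arbitrarily close to $\theta$.

## 1. Introduction

Modeling the error covariance can improve the estimation of a sparse regression coefficient matrix. Rothman et al. (2010) and Lee and Liu (2012) did this with a sparse error precision matrix. Ham et al. (2024) instead assumed that all pairs of errors share one correlation, and proposed Multivariate Regression with Compound Symmetry [MRCS]. They established an oracle property under this model. They also reported, from simulations, that MRCS tolerates a moderate violation of it. We ask how far that observation can be turned into a guarantee.

Once its support is selected, MRCS fits seemingly unrelated regressions (Zellner, 1962) with an exchangeable working correlation (Liang and Zeger, 1986). Sutradhar and Das (1999) showed that a wrong working correlation can be less efficient than working independence, and Wang and Carey (2003) studied how the loss depends on the design. Watson (1955), Bloomfield and Watson (1975) and Knott (1975) bounded the loss from wrong weights by Kantorovich-type inequalities. Wiens (2024) showed that ordinary least squares is minimax among generalized least squares estimators over certain covariance classes. Under exact equicorrelation, Kotekal and Gao (2023) found the minimax rate in the sparse sequence model.

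The classical inequalities range over all regression subspaces. They do not use the fact that every response selects its predictors from one common design, which may be well conditioned. We know of no earlier sharp bound that does.

We find the worst case under this restriction, in the fixed-dimensional framework of Ham et al. (2024). Exact orthogonality keeps the loss bounded. One might expect a bounded condition number to do the same, but it saves only a subpolynomial factor. Our main result, Theorem 2, identifies that factor, including the constant in its exponent. The lower bound is an explicit design built from affine functions over a finite field. The upper bound adapts the Chebyshev argument of Demko et al. (1984) to matrices that are banded only approximately, in Frobenius norm.

## 2. Problem setup and limiting model error

Let $Y=XB_*+E$, where $X\in\mathbb R^{n\times p}$ is nonrandom and $B_*\in\mathbb R^{p\times q}$ is nonzero. Write

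$$\Sigma_\vartheta=(1-\vartheta)I_q+\vartheta1_q1_q^T.$$

The adaptively weighted MRCS estimator minimizes

$$\operatorname{tr}\{n^{-1}(Y-XB)^T(Y-XB)\Omega\}-\log|\Omega|+\lambda\sum_{j,k}\frac{|B_{jk}|}{|B^{\rm ols}_{jk}|^{r}},\qquad \Omega=(\eta^2\Sigma_\vartheta)^{-1},\tag{1}$$

over $B$, $\eta^2>0$ and $\vartheta\in[0,1)$, where $r>1$. Its approximate version [ap.MRCS] minimizes (1) over $(\eta^2,\vartheta)$ at an initial estimate of $B_*$, and then once over $B$.

**Assumption A.**

- (A1) The dimensions $p$ and $q\ge4$ are fixed, and $X^TX/n\to Z\succ0$.
- (A2) The rows of $E$ are iid $N_q(0,\eta_*^2\Sigma)$. Here $\Sigma$ is a positive definite correlation matrix whose off-diagonal entries have average $\theta\in(0,1)$.
- (A3) $\lambda\sqrt n\to0$ and $\lambda n^{(r+1)/2}\to\infty$.

Put $\alpha=1-\theta$, $\gamma=1+(q-1)\theta$, $\delta=(1-\theta)/\theta$ and $J=I_q-1_q1_q^T/q$. We measure misspecification by

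$$\mu(\Sigma)=\lambda_{\max}(J\Sigma J)/\alpha .$$

This is the largest variance of a unit contrast of the errors, relative to its value under $\Sigma_\theta$. Since $\operatorname{tr}(J\Sigma J)=(q-1)\alpha$, we have $1\le\mu(\Sigma)\le q-1$. The value 1 occurs only at $\Sigma=\Sigma_\theta$.

Let $S_k$ be the support of column $k$ of $B_*$, let $N_k$ be its complement, and let $|S|=\sum_k|S_k|$. Let $P_k$ be the projection onto the vectors supported on $S_k$ that is orthogonal for the norm $\|v\|_Z^2=v^TZv$. Put $Q_k=Z(I-P_k)$. By the Schur complement formula, $Q_k$ is the inverse of the principal submatrix $(Z^{-1})_{N_k}$, padded with zeros.

Take centered jointly Gaussian vectors $y_1,\dots,y_q\in\mathbb R^p$ with $\operatorname{cov}(y_k,y_l)=\Sigma_{kl}Z^{-1}$. Define

$$A=\sum_kQ_k,\qquad G=A+\delta Z,\qquad \hat z=G^{-1}\sum_kQ_ky_k.\tag{2}$$

**Lemma 1.** *Under Assumption A, let $\hat B$ be a global minimizer of (1), or ap.MRCS started from a consistent estimator. Then $\hat B$ has the correct support with probability tending to one, and*

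$$\frac n{\eta_*^2}\operatorname{tr}\{(\hat B-B_*)^TZ(\hat B-B_*)\}\to_d\sum_k\|P_k(y_k-\hat z)\|_Z^2.\tag{3}$$

*For the adaptive lasso, which fixes $\Omega=I_q$, the limit is $\sum_k\|P_ky_k\|_Z^2$, whose mean is $|S|$.*

Let $R(\Sigma)$ be the mean of the right side of (3). We define the **inflation** of MRCS as

$$\mathcal I=R(\Sigma)/|S|.$$

Thus $\mathcal I>1$ means that ignoring the correlation would have been better. With $\delta$ held fixed, $R$ extends to a linear function of the covariance matrix that is nonnegative on positive semidefinite matrices. It is therefore monotone in the Loewner order.

Let $\mathcal W(q,\theta,\mu,K)$ be the supremum of $\mathcal I$ over all $p$, all supports, all $Z$ with condition number at most $K$, and all $\Sigma$ as in (A2) with $\mu(\Sigma)\le\mu$.

Our examples use one family of covariances. Let $u\in\{0,\pm1\}^q$ have sum zero and $m\ge4$ nonzero entries, and put $\bar u_k=|u_k|$. For $\omega\in[0,1)$, set

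$$\Sigma=\Sigma_\theta+\alpha\omega\{m^{-1}\bar u\bar u^T+(1-m^{-1})uu^T-\operatorname{diag}(\bar u)\}.\tag{4}$$

The matrix in braces has zero diagonal, zero row sums and entries in $[-1,1]$. It has eigenvalue $m-2$ on $u$, and its other eigenvalues are $0$ or $-1$. Hence $\Sigma$ satisfies (A2), has equal row sums, and has every correlation within $\omega(1-\theta)$ of $\theta$. Moreover,

$$\mu(\Sigma)=1+\omega(m-2),\qquad \Sigma\succeq\frac{\alpha\mu(\Sigma)}m\,uu^T\succeq\frac{\alpha\omega}2\,uu^T.\tag{5}$$

Like the covariances in Section 8.2 of Ham et al. (2024), this is a convex combination of compound symmetry and a corruption with weight $\omega$.

## 3. Worst-case inflation

### 3.1. Arbitrary designs

**Theorem 1.** *Let $q\ge4$, $\theta\in(0,1)$ and $1\le\mu\le q-1$.*

*(i) We have $\theta\mu/4-1\le\mathcal W(q,\theta,\mu,\infty)\le\theta\mu/4+5$. Two predictors suffice for the lower bound.*

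*(ii) If $Z$ is diagonal, then $\mathcal I\le4$. Suppose instead that $Z$ has condition number at most $K$, and that each predictor is either active for all responses or inactive for at least $m$ of them. Then $\mathcal I\le5+(1-\theta)K\mu(\Sigma)/m$.*

*(iii) If $\Sigma$ has equal row sums and $\mu(\Sigma)\le1+q/(q+2\delta)$, then $\mathcal I\le1$ for every design and support. For fixed $\theta$ and $\mu>2$, and all large even $q$, there is an example with equal row sums, $\mu(\Sigma)=\mu$ and $\mathcal I>1$.*

Part (iii) gives a precise meaning to moderate misspecification. With many responses and equal row sums, MRCS is safe until some contrast has twice its nominal variance. Part (ii) gives a bounded loss when the design is well conditioned and each predictor is inactive for a fixed fraction of the responses.

The example in part (i) matters at ordinary sizes. With $q=50$, $\theta=0.9$ and all error correlations in $[0.85,0.95]$, it has $\mathcal I>5.6$. The same design has $\mathcal I<0.56$ under exact compound symmetry. However, its two predictors have correlation above $0.995$. The next result shows that collinearity is not needed.

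### 3.2. Well-conditioned designs

**Theorem 2.** *Fix $\theta\in(0,1)$ and $K\in(1,\infty)$, and put*

$$\ell=\log\frac{\sqrt K+1}{\sqrt K-1},\qquad\Psi(\mu)=\mu\exp\{-\sqrt{8\ell\log\mu}\}.$$

*There are positive constants $c,C,\mu_0$, depending only on $(\theta,K)$, such that for $\mu_0\le\mu\le q-1$,*

$$c(\log\mu)^{-3}\,\Psi(\mu)\le\mathcal W(q,\theta,\mu,K)\le C(\log\mu)^{7/2}\,\Psi(\mu).$$

*Moreover, for every $\omega\in(0,1)$, the bound $\mathcal I\ge c\omega(\log\mu)^{-3}\Psi(\mu)$ holds in an admissible example with $\Sigma$ of the form (4) and $p\le\exp(C\sqrt{\log\mu})$.*

Taking $\mu=q-1$ gives inflation $q^{1-o(1)}$ for any fixed $K>1$ and $\omega>0$, whereas the bound at $K=1$ is 4. When $K$ is close to one, a very large $q$ is needed to see this effect.

The mechanism is a chain of adjustments. The vector $\hat z$ estimates the shared error from the coefficients that are zero. A predictor that is inactive for few responses borrows from predictors that are inactive for many. Each borrowing step reduces the variance by $e^{-2\ell}$, but it can collect many aligned errors. Our construction with $h$ steps gives inflation about $\mu e^{-2\ell h}\mu^{-1/h}$, and maximizing over $h$ gives $\Psi(\mu)$.

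**Remark 1.** Adding predictors that are inactive for every response and orthogonal to the others leaves $\mathcal I$ unchanged. The examples can therefore be made arbitrarily sparse.

**Remark 2.** Consider the oracle estimator that knows the support and uses the working covariance $\Sigma_\theta$. With $Z=X^TX/n\succ0$, (3) is its exact finite-sample law. For this estimator, our bounds also hold when $q$ is much larger than $n$.

## 4. Extension to other linear estimators

One might try to remove the loss by changing the working covariance. In the limit experiment, each fixed working covariance gives a linear rule $(y_k)_k\mapsto(U_k)_k$. The rule is *unbiased*, meaning that $U_k=y_k$ for all $k$ whenever each $y_k$ is supported on $S_k$. Its inflation is $\mathbb E\sum_k\|U_k\|_Z^2/|S|$.

**Theorem 3.** *Let $q\ge4$ be even, $q>\delta$ and $1\le\mu<q-1$. There are a design with two predictors, a support, and a matrix $\Sigma$ of the form (4) with $\mu(\Sigma)=\mu$, such that the following holds. Every unbiased linear rule with inflation at most $1-\beta$ under $\Sigma_\theta$, where $\beta>0$, has inflation at least $\beta^2\mu/(4\theta)$ under $\Sigma$. For MRCS, one may take $\beta=\theta(1-\delta/q)/2$.*

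The matrices $\Sigma$ and $\Sigma_\theta$ have the same variances and row sums. Weights computed from these quantities alone therefore cannot keep a fixed share of the gain of MRCS and have bounded inflation.

## 5. Conclusion

We found how far the robustness of adaptively weighted MRCS extends in fixed dimensions. It holds for orthogonal designs, for contrasts with nearly nominal variance, and for well-conditioned designs with balanced supports. A good design and small entrywise errors in the correlation matrix are not sufficient together.

The powers of $\log\mu$ in Theorem 2 remain to be matched. Our results do not cover the unweighted $L_1$ penalty or the case $p>n$.

## Appendix A. Proof of Lemma 1

The argument follows Zou (2006) and Lee and Liu (2012). Put

$$m_1(B)=\|(Y-XB)J\|_F^2/n,\qquad m_2(B)=\|(Y-XB)1_q\|^2/(nq).$$

Let $0<\alpha'\le\gamma'$ be the two eigenvalues of $\Omega^{-1}$. The unpenalized part of (1) is

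$$m_1/\alpha'+(q-1)\log\alpha'+m_2/\gamma'+\log\gamma'.$$

At any consistent estimator of $B_*$, we have $(m_1,m_2)\to_p\eta_*^2((q-1)\alpha,\gamma)$. Since $\alpha<\gamma$, the minimizing $\hat\Omega$ converges in probability to $(\eta_*^2\Sigma_\theta)^{-1}$.

A global minimizer is consistent. Indeed, the minimum of the last display over $(\alpha',\gamma')$ is continuous and strictly increasing in each of $m_1,m_2$. Both quantities are minimized at $B^{\rm ols}$, and have the same limits there as at $B_*$. The penalty at $B_*$ is $o_p(1)$. Comparison with $B_*$ thus gives

$$n^{-1}\|X(\hat B-B^{\rm ols})\|_F^2=\sum_{i=1}^2\{m_i(\hat B)-m_i(B^{\rm ols})\}=o_p(1).$$

Put $U=\sqrt n(B-B_*)/\eta_*$ and $y^{(n)}=\sqrt n(B^{\rm ols}-B_*)/\eta_*$. Then $y^{(n)}\to_d(y_1,\dots,y_q)$. Up to a constant, $n$ times (1) at $\hat\Omega$ is

$$\operatorname{tr}\{(U-y^{(n)})^T(X^TX/n)(U-y^{(n)})\eta_*^2\hat\Omega\}$$

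plus a penalty. By (A3), this penalty has Lipschitz constant $o_p(1)$ in the coordinates on the support. Off the support, its weights tend to infinity in probability.

Comparison with $U=0$ gives $\hat U=O_p(1)$, so the gradient of the quadratic at $\hat U$ is $O_p(1)$. The subgradient conditions force $\hat U$ to vanish off the support with probability tending to one. On the support, they make the gradient $o_p(1)$. Hence the support is recovered, and $\hat U$ converges in law to the minimizer of the limiting quadratic over matrices with that support.

Finally, $\Sigma_\theta^{-1}$ is proportional to $I_q-1_q1_q^T/(q+\delta)$. The limiting quadratic is therefore proportional to

$$\min_z\Big\{\sum_k\|y_k-U_k-z\|_Z^2+\delta\|z\|_Z^2\Big\}.$$

For fixed $z$, the minimizer is $U_k=P_k(y_k-z)$. What remains is $\sum_k(y_k-z)^TQ_k(y_k-z)+\delta z^TZz$, which is minimized at $\hat z$. The same argument with $\Omega=I_q$ gives $U_k=P_ky_k$. ∎

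## Appendix B. Proofs of Theorems 1 and 3

In this appendix we change coordinates by $Z^{1/2}$. Then the $P_k$ are Euclidean orthogonal projections, $Q_k=I-P_k$, and $\operatorname{cov}(y_k,y_l)=\Sigma_{kl}I$.

### B.1. A formula for the risk

Let $x$ range over an orthonormal eigenbasis of $A$, with eigenvalue $a=a_x\in[0,q]$. Note that $\sum_x(q-a_x)=|S|$. Write $Q_kx=t_kx+\zeta_k$ with $\zeta_k\perp x$. Then

$$t_k\in[0,1],\qquad\sum_kt_k=a,\qquad\sum_k\zeta_k=0,\qquad\|\zeta_k\|^2=t_k(1-t_k).$$

Put $\psi=\sum_{k,l}\Sigma_{kl}\langle\zeta_k,\zeta_l\rangle$. The loss in (3) equals

$$\sum_k\|P_ky_k\|^2-2\hat z^T\sum_kP_ky_k+\hat z^T(qI-A)\hat z,$$

and $x^T\hat z=\sum_k\langle Q_kx,y_k\rangle/(a+\delta)$. Taking expectations gives $R(\Sigma)=|S|+\sum_x\Delta_x$, where

$$\Delta_x=\frac{(q-a)\,t^T\Sigma t}{(a+\delta)^2}-\frac{2\,t^T\Sigma(1_q-t)}{a+\delta}+\frac{q+a+2\delta}{(a+\delta)^2}\,\psi.\tag{6}$$

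### B.2. Upper bounds in Theorem 1

Here write $\mu=\mu(\Sigma)$. Since $|\Sigma_{kl}|\le1$, the first two terms of (6) total at most $3(q-a)$. Since the $\zeta_k$ sum to zero,

$$\psi\le\alpha\mu\sum_kt_k(1-t_k)\le\alpha\mu\,a(q-a)/q.$$

Using $\alpha\mu\le q$ and $a(a+2\delta)\le(a+\delta)^2$, we obtain

$$\Delta_x\le(q-a)\Big\{4+\frac{\alpha\mu a}{(a+\delta)^2}\Big\}.\tag{7}$$

The inequality $a/(a+\delta)^2\le1/(4\delta)$ gives the upper bound in (i).

If $Z$ is diagonal, take the coordinate vectors as the eigenbasis. Then $\psi=0$, so $\mathcal I\le4$.

Under the second hypothesis of (ii), the nonzero eigenvalues of $A$ in the original coordinates are at least $m\lambda_{\min}(Z)$. Thus $a=0$ or $a\ge m/K$, and (7) proves the claim.

If the row sums are equal, then $\Sigma=\gamma1_q1_q^T/q+J\Sigma J$. Hence $t^T\Sigma1_q=\gamma a$, and

$$t^T\Sigma t+\psi=\sum_{k,l}\Sigma_{kl}\langle Q_kx,Q_lx\rangle\le\gamma a^2/q+\alpha\mu\,a(q-a)/q.$$

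Substituting $\gamma=\theta(q+\delta)$ and $\alpha=\theta\delta$ in (6) yields

$$\Delta_x\le\frac{\theta a(q-a)}{(a+\delta)^2}\Big\{(\mu-1)\delta\,\frac{q+a+2\delta}q-(a+\delta)\Big\}.\tag{8}$$

Equality holds if $Q_kx-Ax/q=u_kw$ for a vector $w$ and a leading eigenvector $u$ of $J\Sigma J$. The braces are nonpositive when $\mu-1\le q/(q+2\delta)$. This proves the first claim of (iii).

### B.3. Lower bounds in Theorem 1

Let $m$ be the largest even number not exceeding $q$. Take $\Sigma$ as in (4), and two predictors with correlation $\cos2\phi$. In suitable whitened coordinates, they are $(\cos\phi,\pm\sin\phi)$.

A response with $u_k\ne0$ uses only the predictor $(\cos\phi,u_k\sin\phi)$. A response with $u_k=0$ uses both. Then $A=m\operatorname{diag}(\sin^2\phi,\cos^2\phi)$ and $|S|\le m+2$.

If $\delta\ge m$, then $\theta\le1/q$ and the lower bound in (i) is trivial. Otherwise choose $m\sin^2\phi=\delta$. The input $y_k=u_ke_2$ gives

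$$\hat z=-\frac{m\sin\phi\cos\phi}{2\delta}\,e_1,\qquad\|P_k(y_k-\hat z)\|=\frac{(m+\delta)\sin\phi}{2\delta}\quad(u_k\ne0).$$

Thus $R(uu^T)\ge(m+\delta)^2/(4\delta)$. By (5), $R(\Sigma)\ge\theta\mu(\Sigma)m/4$, so $\mathcal I\ge\theta\{\mu(\Sigma)-2\}/4$. We can make $\mu(\Sigma)$ approach $\min(\mu,m-1)\ge\mu-1$. This proves (i).

For (iii), take $m=q$ and $\mu(\Sigma)=\mu>2$, and choose $q\sin^2\phi=a_0:=(\mu-2)\delta/2$. Equality holds in (8) for both eigenvectors. The eigenvalue $q-a_0$ contributes $O(1)$ as $q\to\infty$. The eigenvalue $a_0$ then gives

$$\mathcal I\to1+\theta a_0^2/(a_0+\delta)^2>1.\qquad∎$$

### B.4. Proof of Theorem 3

Use the example above with $m=q$ and $q\sin^2\phi=\delta$. Let $\Lambda$ be the $2q\times2q$ matrix of the rule. Put

$$e=q^{-1/2}1_q\otimes e_1,\qquad f=q^{-1/2}u\otimes e_2.$$

The map $\Lambda$ fixes a $q$-dimensional subspace containing the unit vector $e\cos\phi+f\sin\phi$. In particular, $\|\Lambda\|_F^2\ge q$.

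Its inflation under $\Sigma_\theta$ is therefore at least $\alpha+\theta\|\Lambda e\|^2$. The hypothesis gives $\|\Lambda e\|\le1-\beta/(2\theta)$. By the triangle inequality, $\|\Lambda f\|\sin\phi\ge\beta/(2\theta)$. By (5), the inflation under $\Sigma$ is at least

$$\alpha\mu\|\Lambda f\|^2/q\ge\beta^2\mu/(4\theta).$$

The value of $\beta$ for MRCS follows from (8) with $\mu=1$ and $a=\delta$, since the other eigenvector contributes a nonpositive term. ∎

## Appendix C. Proof of Theorem 2

We return to the original coordinates. Constants $c,C$ depend only on $(\theta,K)$, and $\mu$ is large. Put $\epsilon=(K-1)/(K+1)$, so that

$$e^{-\ell}=\frac{\epsilon}{1+\sqrt{1-\epsilon^2}}.$$

We first give a lemma about the Chebyshev polynomials $T_h$. Its proof uses the splitting into a small part and a low-rank part that is familiar from Toeplitz theory (Tyrtyshnikov, 1996).

**Lemma 2.** *Let $h\ge1$, and let $M=M'+M''$, where all three matrices are symmetric and $\|M\|\le1$. Let $U,V$ be orthogonal projections with $U(M')^iV=0$ for $0\le i\le h$. Then*

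$$\|UT_h(M)V\|_F\le6h^{5/2}\|M''\|_F.$$

*Proof.* Split $M''=M_s+M_l$ spectrally, where $M_l$ retains the eigenvalues of absolute value above $h^{-2}$. Then $\operatorname{rank}M_l\le h^4\|M''\|_F^2$. The matrix $M_1=M-M_s=M'+M_l$ has norm at most $1+h^{-2}$.

On $[-1-h^{-2},1+h^{-2}]$ we have $|T_h|\le\cosh\sqrt2<3$. Markov's inequality gives $|T_h'|\le3h^2$ there. A scalar Lipschitz bound carries over to symmetric matrices in Frobenius norm, as one sees by expanding in the two eigenbases. Hence

$$\|T_h(M)-T_h(M_1)\|_F\le3h^2\|M''\|_F.$$

Next, $M_1^j-(M')^j=\sum_{i<j}M_1^iM_l(M')^{j-1-i}$. The range of $T_h(M_1)-T_h(M')$ therefore lies in the sum of the ranges of $M_1^iM_l$, $0\le i<h$. Since $UT_h(M')V=0$, the matrix $UT_h(M_1)V$ has rank at most $h^5\|M''\|_F^2$. Its operator norm is at most 3, so its Frobenius norm is at most $3h^{5/2}\|M''\|_F$. Adding the two bounds proves the lemma. ∎

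### C.1. Upper bound

**Normalization.** Rescaling $Z$ does not change $\mathcal I$, so assume that its spectrum lies in $[1-\epsilon,1+\epsilon]$. The same is then true of $Q_k$ restricted to $N_k$. Define

$$d_j=\delta+\#\{k:j\in N_k\},\qquad D=\operatorname{diag}(d_j),\qquad M=\epsilon^{-1}D^{-1/2}(D-G)D^{-1/2}.$$

Summing over the terms of $G$ gives $-\epsilon D\preceq D-G\preceq\epsilon D$ and $\|(D-G)e_j\|\le\epsilon d_j$. Therefore

$$\|M\|\le1,\qquad\sum_id_iM_{ij}^2\le d_j\quad\text{for every }j.\tag{9}$$

Let $\bar y=q^{-1}\sum_ky_k$ and $\xi=D^{-1/2}\sum_kQ_k(y_k-\bar y)$. Then

$$\hat z=G^{-1}A\bar y+\tilde z,\qquad\tilde z=D^{-1/2}(I-\epsilon M)^{-1}\xi.$$

We have $Q_kZ^{-1}Q_k=Q_k$, $\|J\Sigma J\|\le\mu$ and $(J\Sigma J)_{kk}\le4$. In particular, coordinate $j$ of $Q_k(y_k-\bar y)$ has variance at most 8, and it vanishes unless $j\in N_k$. These facts give

$$\operatorname{cov}(\xi)\preceq2\mu I,\qquad\mathbb E\xi_j^2\le8d_j.\tag{10}$$

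**Reduction to predictors that are rarely inactive.** Let $\Pi_a$ be the coordinate projection onto $\{j:d_j\le a\}$. Put $\nu=\mu/2$ and $p_0=\operatorname{tr}\Pi_\nu$. Each of these $p_0$ predictors is active for at least $q/2$ responses, so $|S|\ge qp_0/2$.

Each of $y_k$, $G^{-1}A\bar y$ and $(I-\Pi_\nu)\tilde z$ has covariance at most $CZ^{-1}$. For the second vector, use $\operatorname{cov}(\bar y)\preceq Z^{-1}$ and the fact that $G^{-1}A$ contracts the $Z$-norm. For the third, use (10). Any such vector $w$ satisfies $\mathbb E\|P_kw\|_Z^2\le C|S_k|$. Hence

$$R(\Sigma)\le C|S|+Cq\,\mathbb E\|\Pi_\nu\tilde z\|^2.\tag{11}$$

**Chebyshev expansion.** The Poisson kernel identity gives

$$(I-\epsilon M)^{-1}=(1-\epsilon^2)^{-1/2}\Big\{I+2\sum_{h\ge1}e^{-\ell h}T_h(M)\Big\}.\tag{12}$$

Fix $h\ge0$ and put $L=\nu^{1/(h+2)}$. Let $M''$ retain the entries $(i,j)$ of $M$ for which

$$\min(d_i,d_j)\le\nu\quad\text{and}\quad\max(d_i,d_j)>L\min(d_i,d_j).$$

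Put $M'=M-M''$. By (9), $\|M''\|_F^2\le2p_0/L$.

Along a nonzero entry of $M'$, a value $d_j\le\nu$ increases by a factor of at most $L$. Since $L^{h+1}=\nu/L$, it follows that

$$\Pi_L(M')^i(I-\Pi_{\nu/L})=0\qquad(0\le i\le h).$$

Write $T=T_h(M)$, so $\|T\|\le1$. Decompose

$$\Pi_\nu D^{-1/2}T\xi=(\Pi_\nu-\Pi_L)D^{-1/2}T\xi+D^{-1/2}\Pi_LT\Pi_{\nu/L}\xi+D^{-1/2}\Pi_LT(I-\Pi_{\nu/L})\xi.$$

By (10), Lemma 2 and $d_j\ge\delta$, the three terms have second moments at most

$$\frac{2\mu p_0}L,\qquad\frac{8\nu p_0}{\delta L},\qquad\frac{144\,h^5\mu p_0}{\delta L},$$

respectively. The third term vanishes when $h=0$. Applying Minkowski's inequality in (12), with $j=h+2$, gives

$$\big(\mathbb E\|\Pi_\nu\tilde z\|^2\big)^{1/2}\le C\sqrt{\mu p_0}\sum_{j\ge2}j^{5/2}\exp\Big\{-\ell j-\frac{\log\nu}{2j}\Big\}.$$

Put $t=\sqrt{2\ell\log\nu}$. The quantity $\ell j+(\log\nu)/(2j)$ is always at least $t$. It is at least $t+\ell j/2$ when $j>2t/\ell$. The sum is therefore at most $C(1+t)^{7/2}e^{-t}$. Squaring and using (11) gives

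$$\mathcal I\le C+C(\log\mu)^{7/2}\Psi(\mu).$$

The first constant is absorbed for large $\mu$.

### C.2. Lower bound

**Parameters.** Let $b$ be the power of two in $[\sqrt{\log\mu},2\sqrt{\log\mu})$, and let $\mathbb F$ be the field with $b$ elements. Put

$$h=\Big\lceil\sqrt{\log\mu/(2\ell)}\Big\rceil,$$

and let $s$ be the largest integer with $6b^{s+1}\le\mu$. For large $\mu$ we have $s\ge h$.

Choose integers $s_1\ge\dots\ge s_h\ge1$ with sum $s$ and $s_1=\lceil s/h\rceil$, and put $s_0=s_1$. Define $\kappa_i=b^{s_{i+1}+\dots+s_h}$. Then

$$\kappa_h=1,\qquad\kappa_{i-1}=b^{s_i}\kappa_i,\qquad\kappa_0=b^s>\mu/(6b^2).$$

**The design.** The predictors are arranged in levels $i=0,\dots,h$. Level $i$ consists of the triples $(i,x,t)$ with $x=(x_0,\dots,x_{s_i})\in\mathbb F^{s_i+1}$ and $t\in\mathbb F$. Thus

$$p\le(h+1)b^3\mu^{1/h}.\tag{13}$$

Define the groups $\mathcal G_{i,x}=\{(i,x,t):t\in\mathbb F\}$. For $i\ge1$, also define

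$$\mathcal M_{i,x}=\{(i-1,x',t):x'\in\mathbb F^{s_{i-1}+1},\ t=x_0+x_1x_1'+\dots+x_{s_i}x_{s_i}'\}.$$

This set contains exactly one predictor from each group of level $i-1$.

Let $v_i$, $g_{i,x}$ and $w_{i,x}$ be the indicator vectors of level $i$, $\mathcal G_{i,x}$ and $\mathcal M_{i,x}$, normalized to unit length. Put

$$f_{i,x}=w_{i,x}-b^{-1/2}v_{i-1}.$$

These vectors have four properties.

1. The vector $f_{i,x}$ sums to zero on every group. It is therefore orthogonal to all the $g$'s and $v$'s.
2. For each $i$, $\sum_xf_{i,x}=0$. Indeed, varying $x_0$ partitions level $i-1$.
3. The inner product $\langle f_{i,x},f_{i,\tilde x}\rangle$ is $1-1/b$ if $x=\tilde x$, is $-1/b$ if they differ only in coordinate 0, and is zero otherwise. The last case holds because two affine functions with different linear parts agree on a fraction $1/b$ of their domain. Hence the Gram matrix of the $f$'s is a projection.
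4. The restriction of $f_{i,x}$ to $\mathcal M_{i,x}$ is $(1-1/b)w_{i,x}$.

Set

$$F=\sum_{i\ge1}\sum_xf_{i,x}g_{i,x}^T,\qquad H=F+F^T,\qquad Z=(I-\epsilon H)^{-1}.$$

The $g$'s are orthonormal, so property 3 gives $\|F\|\le1$. By property 1, the ranges of $F$ and $F^T$ are orthogonal, so $\|H\|\le1$. Thus $Z$ has condition number at most $K$. Properties 1 and 2 give $Hv_i=0$, so $Zv_i=v_i$.

**The support.** There are three kinds of responses.

- For each $i\ge1$ and each $x$, take $\kappa_i$ responses with inactive set $\mathcal M_{i,x}\cup\mathcal G_{i,x}$.
- Take $\kappa_0$ *anchor* responses whose inactive set is level 0.
- The remaining responses are *full*, meaning that their inactive set is empty.

The first kind uses $b\sum_{i\ge1}\kappa_{i-1}\le2b\kappa_0$ responses. Since $6b\kappa_0\le\mu<q$, at least $q/2$ responses are full.

Let $u_k=1$ on the anchors, $u_k=-1$ on $\kappa_0$ of the full responses, and $u_k=0$ elsewhere. Define $\Sigma$ by (4). Then $\mu(\Sigma)\le2\kappa_0\le\mu$.

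**An invariant subspace.** Put $\tau=\epsilon(1-1/b)$. By property 4, the principal submatrix of $Z^{-1}$ on $\mathcal M_{i,x}\cup\mathcal G_{i,x}$ is $I-\tau(wg^T+gw^T)$, where $w=w_{i,x}$ and $g=g_{i,x}$. Its padded inverse $Q_{i,x}$ satisfies

$$Q_{i,x}w=\frac{w+\tau g}{1-\tau^2},\qquad Q_{i,x}g=\frac{g+\tau w}{1-\tau^2}.$$

On this set, $v_{i-1}$ restricts to $b^{-1/2}w$, and $v_i$ restricts to $b^{-(s_i+1)/2}g$. Also,

$$\sum_xw_{i,x}=b^{s_i+1/2}v_{i-1},\qquad\sum_xg_{i,x}=b^{(s_i+1)/2}v_i.$$

It follows that $\kappa_i\sum_xQ_{i,x}$ preserves the span of $(v_{i-1},v_i)$, where it has matrix

$$\frac1{1-\tau^2}\begin{pmatrix}\kappa_{i-1}&\tau\sqrt{\kappa_{i-1}\kappa_i}\\ \tau\sqrt{\kappa_{i-1}\kappa_i}&\kappa_i\end{pmatrix}.$$

It annihilates the other $v_j$. For an anchor, $Q_k$ is the coordinate projection onto level 0, because $H$ has no entries within a level. For a full response, $Q_k=0$.

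Consequently, $G$ preserves the span of $v_0,\dots,v_h$. Its matrix there is

$$(1-\tau^2)^{-1}D_0^{1/2}\Gamma D_0^{1/2},\qquad D_0=\operatorname{diag}(\kappa_0,\dots,\kappa_h).$$

Here $\Gamma$ is positive definite and tridiagonal, with off-diagonal entries $\tau$ and diagonal entries at most $2+\delta/\kappa_i$.

Let $\Gamma_0$ be the tridiagonal matrix of the same size with diagonal 2 and off-diagonal $\tau$. Then

$$\Gamma\preceq\Gamma_0+\delta D_0^{-1},\qquad\Gamma_0\succeq2(1-\epsilon)I,\qquad\operatorname{tr}D_0^{-1}\le2.$$

With $\lambda_\pm=1\pm\sqrt{1-\tau^2}$, these imply

$$\det\Gamma\le e^{\delta/(1-\epsilon)}\det\Gamma_0=e^{\delta/(1-\epsilon)}\,\frac{\lambda_+^{h+2}-\lambda_-^{h+2}}{\lambda_+-\lambda_-}\le C\lambda_+^h.$$

The cofactor formula gives

$$|(\Gamma^{-1})_{h0}|=\tau^h/\det\Gamma\ge c(\tau/\lambda_+)^h.$$

Since $\log(\lambda_+/\tau)\le\ell+C/b$ and $h\le Cb$, we conclude that

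$$|(\Gamma^{-1})_{h0}|\ge ce^{-\ell h}.\tag{14}$$

**The risk.** Because $Z^{-1}\succeq v_0v_0^T$, the quantity $R(uu^T)$ is at least the loss at the input $y_k=u_kv_0$. For this input, $\hat z=\kappa_0G^{-1}v_0$. By (14),

$$|v_h^T\hat z|=(1-\tau^2)\sqrt{\kappa_0}\,|(\Gamma^{-1})_{h0}|\ge c\sqrt{\kappa_0}\,e^{-\ell h}.$$

Every full response has $P_k=I$, and so has loss at least $(v_h^T\hat z)^2$. There are at least $q/2$ of them, while $|S|\le pq$. Using (5) and (13), we obtain

$$\mathcal I\ge\frac{c\omega\kappa_0e^{-2\ell h}}p\ge\frac{c\omega\mu}{hb^5}\exp\Big\{-2\ell h-\frac{\log\mu}h\Big\}.$$

Our choices give $hb^5\le C(\log\mu)^3$ and

$$2\ell h+\frac{\log\mu}h\le\sqrt{8\ell\log\mu}+2\ell.$$

Hence $\mathcal I\ge c\omega(\log\mu)^{-3}\Psi(\mu)$. The bound on $p$ follows from (13), and taking $\omega=1/2$ gives the lower bound on $\mathcal W$. ∎
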